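# One Tree for All Hours: The Price of Radiality in Fair Division of Electricity

Claude

*Autonomous unpublished manuscript*

**Abstract.** When electricity is scarce, households take turns being connected. In a network with cycles, a fair schedule may feed the same household along different routes at different times. We ask how much of its leximin connection time every household can keep if one spanning tree must be used throughout and, in compensation, the supply is raised from $S$ to $(1+\varepsilon)S$. We use the model of Hartman, Baghel and Segal-Halevi, with $n$ households, each demanding at most $\Delta S$.

For fixed $\Delta\in(0,1]$ and $\varepsilon>0$ such that $\varepsilon/\Delta$ is not an integer, we prove that the worst-case loss factor is $\Theta(n^{1/\lceil\varepsilon/\Delta\rceil})$. The lower bound holds on planar networks. For unrestricted demands, avoiding all loss in the worst case takes $\Theta(\log^2 n)$ times the supply. For fixed $\varepsilon\in(0,1]$ and small demands, $n^{-1/2}\le\Delta\le\varepsilon/(4\lceil\log_2 n\rceil)$, the loss lies between $\Omega(\log^2 n)$ and $O(\log^2 n\log\log n)$.

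## 1 Introduction

A utility that cannot serve all its customers at once has to rotate the outages. Hartman, Baghel and Segal-Halevi [10] study how to do so fairly when the connected households must form a connected subgraph with the power station. They show that finding a leximin schedule is NP-hard, and give an FPTAS for networks that are trees.

Distribution networks usually have redundant lines. They become trees because the operator opens switches, which is called *radial* operation [18]. Using a tree algorithm on such a network means committing to one spanning tree for the whole period. This commitment has a cost. A household with ten possible upstream neighbors can have power whenever any of them does, whereas in a fixed tree it depends on just one.

Can a single tree give every household nearly the time it would get from the leximin schedule of the whole network? If not, how much extra supply makes up the difference? We call the unavoidable loss factor the *price of radiality*. To our knowledge, it has not been studied before.

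**Contributions.** Let $\mathrm{PoR}(n,\Delta,\varepsilon)$ be the worst-case price when there are at most $n$ households, each demands at most a fraction $\Delta\le1$ of the supply, and the tree receives a *reserve* of $\varepsilon$ times the supply. With logarithms to base 2, we prove the following.

| Assumptions | Price of radiality | Theorems |
|---|---|---|
| $\Delta,\varepsilon>0$ fixed, $\varepsilon/\Delta\notin\mathbb Z$ | $\Theta(n^{1/\lceil\varepsilon/\Delta\rceil})$ | 1, 3 |
| $\Delta=1$, $\varepsilon\ge0$ fixed | $n^{1/\lfloor1+\varepsilon\rfloor}$, up to a factor $O(\log n)$ | 1, 4 |
| $\Delta\ge n^{-1/2}$, $\varepsilon\ge2\lceil\log n\rceil$ | $\Theta(\max\{1,\varepsilon^{-1}\log^2n\})$ | 2, 4 |
| $\varepsilon\le1$, $n^{-1/2}\le\Delta\le\varepsilon/(4\lceil\log n\rceil)$ | $\Omega(\log^2n)$ and $O(\varepsilon^{-2}\log^2n\log\log n)$ | 2, 5 |

The first row is our main result. It shows that the reserve should be measured in units of the largest demand. With less than one unit the price is linear, as it is with no reserve. Between one and two units it is $\Theta(\sqrt n)$, between two and three it is $\Theta(n^{1/3})$, and so on. The same holds if we ignore identities and only compare the $i$-th worst-off households of the two schedules, for every $i$.

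The egalitarian welfare does not reveal this loss. A shortest-path tree always retains a fraction $\min\{1,\varepsilon\}$ of it (Corollary 1). The growing price comes from the later coordinates of the leximin vector.

### 1.1 Related Work

**Fair load shedding.** Our model is that of [10]. Baghel, Ravsky and Segal-Halevi [1] treat the case without a network. Zhou, Zamzam and Bernstein [19] give an optimization model for fair load shedding with a changing topology. The price of connectivity of Bei et al. [3] is similar in spirit to our price, but concerns connected bundles of indivisible goods.

**Choosing a radial network.** Approximation algorithms and hardness results are known for choosing a tree with small resistive losses [9, 18]. Hettle, Gupta and Molzahn [11] study fair reconnection after faults. These objectives do not involve sharing a scarce supply over time.

**Network design.** The closest technical work concerns two kinds of trees. What we call the *load* of a tree is the cost of a priority Steiner tree with proportional costs [4]. Darabi Sahneh, Kobourov and Spence [5] give a logarithmic approximation for its node-weighted version. They compare against the best tree and do not restrict the height, whereas we compare against a time-varying schedule and have a hard height limit. Khuller, Raghavachari and Young [12] balance weight and distance from the root for a single priority level with edge weights. Goel and Post [7] stack such trees in layers.

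We borrow the shortcuts and the layering from [12, 7]. Our use of geometrically growing random samples follows the sample-and-augment method [8] and the hierarchy of Thorup and Zwick [16].

## 2 Model

An instance consists of a set $N$ of households, a graph $G$ on $N\cup\{s\}$, demands $d_v>0$ and a supply $S$. The vertex $s$ is the power station, and $d_s=0$. We write $d(A)=\sum_{v\in A}d_v$. The demand of a path is the total demand of its vertices.

**Configurations.** A set $C\subseteq N$ is *feasible* if $d(C)\le S$ and $C\cup\{s\}$ induces a connected subgraph. We assume that every household belongs to some feasible configuration, since the others can be deleted.

**Schedules and utilities.** A *schedule* is a probability distribution over feasible configurations, where probabilities represent fractions of time. Household $v$ has utility $u_v=\Pr[v\in C]$. The *egalitarian welfare* is the largest possible value of $\min_v u_v$. The *leximin vector* $u^*$ is the utility vector whose nondecreasing rearrangement is lexicographically largest. It is unique by convexity, and it is Pareto optimal.

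**Example.** Let $G$ be the cycle $s,1,3,2,s$, with demands $(2,2,1)$ and $S=3$. Alternating between $\{1,3\}$ and $\{2,3\}$ gives $u^*=(\frac12,\frac12,1)$. Up to symmetry, the only spanning tree that can serve everyone has the edges $s1$, $s2$ and $13$. On it, $u_3\le u_1$ and $u_1+u_2\le1$. The largest fraction of $u^*$ that all households can keep is therefore $2/3$.

### 2.1 Measuring the Loss

The *price of radiality* of an instance with reserve $\varepsilon\ge0$ is the least $\alpha\ge1$ for which some spanning tree of $G$, with supply $(1+\varepsilon)S$, has a schedule with utilities
$$u'_v\ge u^*_v/\alpha\qquad\text{for all }v\in N.$$
For $n\ge2$ and $\Delta\in(0,1]$, $\mathrm{PoR}(n,\Delta,\varepsilon)$ is the supremum of this price over instances with $|N|\le n$ and $\max_v d_v\le\Delta S$.

The *anonymous* price compares $u'$ and $u^*$ after sorting both, so it is at most the ordinary price. Both are at most $n$: take a tree of least-demand paths from $s$, and connect each household's path for time $1/n$.

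## 3 A Fixed Tree Can Be Polynomially Unfair

In our first construction, a household can be fed through a small private neighbor or through a large shared one. Private neighbors consume too much energy overall, and the reserve does not allow $q$ shared neighbors in a row.

**Theorem 1.** *Fix $\Delta\in(0,1]$ and $\varepsilon\ge0$, and let $q=\lfloor\varepsilon/\Delta\rfloor+1$. Then $\mathrm{PoR}(n,\Delta,\varepsilon)=\Omega(n^{1/q})$. This holds even for the anonymous price, on planar networks of treewidth two.*

*Proof.* Since $q\Delta>\varepsilon$, we can fix an integer $m$ so large that $S=m+\frac12$ and $H=\lfloor\Delta m\rfloor-q-2$ satisfy $H\ge2$ and
$$m+q(H-1)>(1+\varepsilon)S.\tag{1}$$

*The network.* Let $K$ be the complete $k$-ary tree of depth $q$, where $k\ge2$, and put $P=2q(2m+q+1)k^q$. For each node $z$ of depth $j$, create:

- a *junction* $x_z$, where the junction of the root is $s$;
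- a *hub* $y_z$ of demand $H$, adjacent to $x_z$;
- a path of $m-j-H-1\ge1$ households of demand 1 hanging from $y_z$, with $k^{q-j}$ pendant *terminals* of demand 1 at its far end.

If $z$ has a parent $w$, also create:

- the edge $y_wx_z$;
- a *relay* $a_z$ of demand 1, adjacent to $x_w$ and $x_z$;
- $P/k^j$ pendant *tenants* at $x_z$.

Tenants and junctions other than $s$ are *light*, and have total demand $\frac12$. All other households are *heavy*. A connected configuration is feasible exactly when its heavy demand is at most $m$.

Each depth $1,\dots,q$ has $P$ tenants. There are at most $(2m+q+1)k^q=P/(2q)$ other households, so $|N|=\Theta(k^q)$. All demands are at most $\Delta S$. Each block of the graph is an edge or a union of internally disjoint $x_z$–$y_z$ paths, so the graph is planar and has treewidth two.

*The leximin vector.* A path from $s$ to a terminal of a depth-$j$ node enters $j$ successive junctions, each from a relay or a hub. Its heavy demand is at least $m$, with equality when it enters all of them from relays. Hence no two terminals are connected together.

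Choose one of the $(q+1)k^q$ terminals uniformly, and connect its cheapest path and all light households that can then be reached. Every household gets at least $1/((q+1)k^q)$, so the same is true of $u^*$. Summing over the terminals below a hub, a hub of depth $j$ gets at least $k^{-j}/(q+1)$.

Adding light households never violates the supply. By Pareto optimality, whenever $y_w$ is connected, so are the junctions and tenants of the children of $w$. Thus every tenant of depth $j$ has
$$u^*_v\ge\theta_j:=k^{-(j-1)}/(q+1).$$

*A fixed tree.* Suppose a spanning tree $T$ and a utility vector $u'$ attain anonymous factor $\alpha$. All entries of $u'$ are positive, so every path from $s$ in $T$ has demand at most $(1+\varepsilon)S$.

For a non-root node $z$, the parent of $x_z$ in $T$ is either $a_z$ or the hub of the parent of $z$. Call $z$ *private* in the first case. By (1), every root-to-leaf path of $K$ contains a private node. So at some depth $j\ge1$, at least a $1/q$ fraction of the nodes are private.

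Call $v$ *rich* if $u'_v\ge\theta_j/\alpha$. At least $jP$ entries of $u^*$ are at least $\theta_j$, so at least $jP$ households are rich. Let $R$ be the number of rich heavy households.

Consider a rich tenant that belongs to a private node of depth $j$, or to any deeper node. Its grandparent in $T$ is a rich relay or hub. A relay accounts for at most $P/k^j$ such tenants, and a hub for at most $k\cdot P/k^{j+1}$. Counting all other households as rich gives
$$jP\le(j-1)P+\Big(1-\frac1q\Big)P+\frac P{2q}+\frac{RP}{k^j}.$$
Hence $R\ge k^j/(2q)$. The average consumption is at most the supply, so $R\theta_j/\alpha\le(1+\varepsilon)S$. Therefore
$$\alpha\ge\frac{k}{2q(q+1)(1+\varepsilon)S}.$$
Taking the largest $k$ with $|N|\le n$ proves the theorem. ∎

A second obstruction persists when the reserve is large or the demands are small. It repeats a standard set-cover example over $\mathbb F_2$ (see [17, Chapter 13]) at logarithmically many scales.

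**Theorem 2.** *For $n^{-1/2}\le\Delta\le1$ and $\varepsilon\ge0$, we have $\mathrm{PoR}(n,\Delta,\varepsilon)=\Omega(\log^2n/(1+\varepsilon))$, with an absolute constant.*

*Proof.* Let $g=\lceil1/\Delta\rceil$ and $\ell=\lfloor\frac14\log n\rfloor$. Take $g$ copies of the following gadget, sharing only $s$.

The gadget has one hub of demand 1, adjacent to $s$, for each point of $\mathbb F_2^\ell$. For $j=1,\dots,\ell$, fixing the first $j-1$ coordinates splits the hubs into $2^{j-1}$ affine spaces of dimension $\ell-j+1$. For each affine hyperplane of each such space, add a *$j$-client* adjacent to its $2^{\ell-j}$ hubs.

The clients of all copies have total demand $\frac12$, and $S=g+\frac12$. For large $n$, there are at most $g2^\ell(2\ell+1)\le n$ households.

Connect one random hub in each copy, together with its clients. Each hub gets $2^{-\ell}$ and each $j$-client gets $2^{-j}$. At most $g$ hubs can be connected at once, so a schedule with minimum utility at least $2^{-\ell}$ gives each hub exactly $2^{-\ell}$, and each $j$-client at most $2^{-j}$. Our schedule is therefore leximin.

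Suppose a tree attains factor $\alpha$ with utilities $u'$. The parent of a $j$-client is a hub with utility at least $2^{-j}/\alpha$, so such hubs meet all the hyperplanes used for $j$. Meeting all affine hyperplanes of $\mathbb F_2^i$ takes at least $i+1$ points, since any $i$ points lie in a hyperplane and miss its complement. So there are at least $g2^{j-1}(\ell-j+2)$ such hubs, and
$$\frac32g(1+\varepsilon)\ \ge\sum_{v\text{ hub}}u'_v\ \ge\ \sum_{j=1}^{\ell}\frac{2^{-j-1}}{\alpha}\,g2^{j-1}(\ell-j+2)\ \ge\ \frac{g\ell^2}{8\alpha}.$$
Thus $\alpha\ge\ell^2/(12(1+\varepsilon))$. ∎

## 4 Constructing a Fair Radial Network

We now prove the upper bound in our main result.

**Theorem 3.** *For fixed $\Delta\in(0,1]$ and $\varepsilon>0$, we have $\mathrm{PoR}(n,\Delta,\varepsilon)=O(n^{1/\lceil\varepsilon/\Delta\rceil})$.*

This matches Theorem 1 whenever $\varepsilon/\Delta$ is not an integer. All our upper bounds hold with the utility vector $u$ of an arbitrary schedule on $G$ in place of $u^*$.

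Normalize $S=1$. Let $\rho(v)\le1$ be the least demand of an $s$–$v$ path. Fix a shortest-path tree $D$ with parent map $\pi$, so that $\rho(v)=\rho(\pi(v))+d_v$. The *$D$-path* of $v$ runs from $v$ to $s$ in $D$.

All trees are rooted at $s$, and a vertex counts as its own ancestor and descendant. For a subtree $T$ of $G$, let $h_T(v)$ be the demand of the path from $s$ to $v$ in $T$. Let $\hat u_v$ be the largest $u_w$ over descendants $w$ of $v$. The *height* and *load* of $T$ are
$$h(T)=\max_v h_T(v),\qquad \mathrm{load}(T)=\sum_{v\in T\setminus\{s\}}d_v\hat u_v.$$
The next lemma reduces scheduling to controlling these two numbers. Its rounding step is systematic sampling [14] in depth-first order.

**Lemma 1.** *Let $T$ be a subtree, $u\in[0,1]^N$ and $c>0$. Some schedule on $T$ with supply $h(T)+c$ gives every household $v\in T$ utility at least $u_v/\max\{1,\mathrm{load}(T)/c\}$.*

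*Proof.* Consider the polytope of vectors $x\in[0,1]^{T\setminus\{s\}}$ that are nonincreasing away from $s$ and satisfy $\sum_v d_vx_v\le c$. It contains $\hat u/\max\{1,\mathrm{load}(T)/c\}$. By convexity, it suffices to find, for each vertex $x$ of the polytope, a schedule with utilities at least $x$.

A vertex takes at most one value in $(0,1)$. Otherwise two such values could be perturbed in both directions while preserving $\sum_v d_vx_v$. So $x$ equals 1 on a set $A$, some $\theta\in(0,1)$ on a set $F$, and 0 elsewhere. If $F$ is empty, connect $A$.

Otherwise, list $F$ in preorder as $v_1,v_2,\dots$. Place $v_i$ at position $d_{v_1}+\dots+d_{v_i}$ on a circle of circumference $d(F)$. Choose a uniformly random arc of length $\theta d(F)$. Connect $A$, the households in the arc, and their ancestors. Each member of $F$ is connected with probability at least $\theta$.

The households in the arc, if any, form a cyclic run starting at some $v_a$. Those other than $v_a$ have total demand at most $\theta d(F)$. The descendants of a vertex are consecutive in preorder, so every ancestor of the run lies in $A$, in the run, or on the path from $s$ to $v_a$. The total demand is at most $d(A)+\theta d(F)+h(T)\le c+h(T)$. ∎

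**Corollary 1.** *With reserve $\varepsilon>0$, the tree $D$ retains at least a fraction $\min\{1,\varepsilon\}$ of the egalitarian welfare of $G$.*

*Proof.* The egalitarian welfare $r$ satisfies $r\,d(N)\le1$. For the constant vector $r$, the tree $D$ has height and load at most 1. Apply Lemma 1 with $c=\varepsilon$. ∎

### 4.1 Shallow Trees of Small Load

Fix a schedule on $G$ with utility vector $u$, and let $\lambda=2+\ln n$. A *sample* is an independent random configuration from this schedule.

**Proposition 1.** *Let all demands be at most $\Delta$. Let $q\ge1$ be an integer, $\eta\in(0,1]$ and $k=\lceil n^{1/q}\rceil$. Then $G$ has a spanning tree of height at most $1+(q-1)(\Delta+5\eta)$ and load $O(q(k+\lambda^3)/\eta)$.*

*Proof of Theorem 3.* Let $q=\lceil\varepsilon/\Delta\rceil$ and $\gamma=\varepsilon-(q-1)\Delta\in(0,1]$. With $\eta=\gamma/(10q)$, the tree has height at most $1+\varepsilon-\gamma/2$ and load $O(n^{1/q})$. Apply Lemma 1 with $c=\gamma/2$. ∎

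The proof of the proposition uses two standard facts.

**Lemma 2.** *For each integer $t\ge1$, the households with $u_v>1/t$ can be covered by at most $\lambda t$ feasible configurations.*

*Proof.* A set of $\lceil t(1+\ln n)\rceil\le\lambda t$ samples misses each such household with probability at most $1/(en)$. Take a union bound. ∎

**Lemma 3.** *Let $C$ be feasible and $\tau>0$. One can choose at most $1/\tau$ households of $C$, called $\tau$-centers, with the following property. Every $v\in C$ has a path in $C\cup\{s\}$ to a center or to $s$ whose demand, excluding its last vertex, is at most $\tau$.*

*Proof.* Process a spanning tree of $C\cup\{s\}$ from the leaves upward. Make a household $v$ a center if some downward path starting at $v$ contains no center yet and has demand more than $\tau$. These paths are disjoint, so there are at most $1/\tau$ centers. For each $v$, take the path to its nearest ancestor that is a center or $s$. ∎

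We call this path the *lead* of $v$ in $C$. Centers and leads are chosen by a fixed rule that depends only on $C$ and $\tau$.

Put $\zeta=\eta/\lambda\le\eta/2$. Two vertices are *near* each other if they are joined by a path of demand at most $2\zeta$, both ends included. The path may be a single vertex.

> **Algorithm 1.** Start with $T_0=\{s\}$. For $j=1,\dots,q-1$, put $T=T_{j-1}$ and $t=k^{j-1}$, and obtain $T_j$ as follows.
>
> 1. Call $v$ *urgent* if $v\notin T$ and $u_v>1/t$. Take the cover of Lemma 2, and call its $\zeta$-centers *fine*. Draw $kt$ fresh samples, and call their $\eta$-centers *coarse*.
> 2. Let $Z$ be the set of vertices outside $T$ that are near a vertex of $T$. Each $v\in Z$ points to the next vertex on a least-demand path to $T$, counting both ends. Each $v\notin Z\cup T$ points to $\pi(v)$. The *route* of $v$ follows these pointers until it reaches $T$. Add the routes of all centers, and call the result $T'$.
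> 3. Take one lead from the cover for each urgent household. Attach their vertices by a shortest-path forest in the union of these leads, rooted at the vertices already in the tree. Distances here exclude the root's demand.
> 4. Attach the remaining households of the samples in the same way, using their leads.
>
> Finally, give every $v\notin T_{q-1}$ the parent $\pi(v)$.

Pointers from $Z$ stay in $Z\cup T$ and decrease the distance to $T$. The other pointers decrease $\rho$. Routes are therefore well defined. The portion of a route outside $T$ consists of a *main part* outside $Z$, followed by an *end part* in $Z$. The main part is an initial segment of a $D$-path, so its demand is at most 1. The end part has demand at most $2\zeta$.

The detour through $Z$ makes a long route unlikely to acquire a descendant of unusually high utility. This is what avoids a logarithmic factor in Theorem 3.

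*Proof of Proposition 1.* We bound the height of the output and its expected load.

*Height.* Define the *excess* of a vertex as $e(v)=h(v)-\rho(v)$, where $h(v)$ is the demand of its path in the output tree. A vertex with parent $\pi(v)$ has the same excess as its parent. If $v$ hangs below $y$ by a path of demand $\tau$ excluding $y$, then $\rho(y)\le\rho(v)+\tau+d_y$, and so
$$e(v)\le e(y)+2\tau+d_y.\tag{2}$$

On an end part we have $\tau+d_y\le2\zeta$, so Step 2 raises the maximum excess by at most $4\zeta$. A vertex added in Step 3 or 4 hangs below a vertex of $T'$ by a path with $\tau\le\eta+\zeta$. One round therefore raises the maximum excess by at most $\Delta+2\eta+6\zeta\le\Delta+5\eta$. The final step does not raise it. Since $\rho\le1$, the height bound follows.

*Load of the final step.* For $j\ge1$, the tree $T_j$ contains $k^j$ samples, so
$$\Pr[w\notin T_j]\le\exp(-k^ju_w).\tag{3}$$
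The ancestors of $w$ outside $T_{q-1}$ lie on its $D$-path. Hence the vertices added in the final step contribute at most $\sum_{w\notin T_{q-1}}u_w$ to the load. By (3), the expectation of this sum is at most $n/k^{q-1}\le k$. For $q=1$ the same bound is immediate.

*Load of round $j$.* There are at most $\lambda t/\zeta$ fine centers and $kt/\eta$ coarse centers, and each route adds demand at most 2. Steps 3 and 4 add at most $\lambda t$ and $kt$. In total, the round adds demand at most $3t(k+\lambda^2)/\eta$.

If $v$ is added in this round, all its descendants lie outside $T$. So $\hat u_v\le1/t+b_v$, where $b_v$ is the largest utility of an urgent descendant of $v$. (Empty maxima are 0.) The terms $1/t$ contribute at most $3(k+\lambda^2)/\eta$. It remains to bound $\sum_v d_vb_v$.

Round 1 has no urgent households, so let $j\ge2$. Put $M=\max_{w\notin T}u_w$. By (3), $\Pr[M>\theta]\le\min\{1,ne^{-t\theta}\}$, which gives $\mathbb E[M]\le\lambda/t$.

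Vertices added in Step 4 have $b_v=0$. The vertices added in Step 3, on fine routes, or on end parts of coarse routes have total demand at most
$$\lambda t+\frac{2\lambda t}{\zeta}+\frac{2\zeta kt}{\eta}\le\frac{3\lambda^2t}{\eta}+\frac{2kt}{\lambda}.$$
As $b_v\le M$, they contribute at most $3\lambda^3/\eta+2k$ in expectation.

Now let $v$ be any other vertex of the round. It was added in Step 2, is not in $Z$, and lies on no fine route. Let $w$ be an urgent descendant of $v$, and let $y$ be the nearest ancestor of $w$ in $T'$. Then $y$ is a descendant of $v$, so it is neither $s$ nor on a fine route.

The vertex $y$ lies on a lead used in Step 3, and it is not the last vertex of that lead. Thus $d_y\le\zeta$, and $y$ is near $w$. Moreover, $y$ and $v$ both lie on the main part of the route of some coarse center.

For a household $a$, let $X_a$ be the largest utility of a household near a vertex on the main part of the route of $a$. We have shown that the remaining vertices contribute at most $\sum_{a\text{ coarse}}X_a$.

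Fix $a$ and $\theta>0$. Let $y$ be the first vertex on the $D$-path of $a$ that is near a household of utility more than $\theta$, and fix such a household $w$. If there is no such $y$, then $X_a\le\theta$. These choices do not depend on any samples. If $w\in T$, then $y\in Z\cup T$, so the main part ends before $y$ and $X_a\le\theta$. By (3),
$$\Pr[X_a>\theta]\le e^{-t\theta},\qquad\text{and so}\qquad\mathbb E[X_a]\le1/t.$$
Each $X_a$ depends only on $T$, and the coarse centers are independent of $T$. The expected sum over coarse centers is therefore at most $k/\eta$.

Each round thus contributes $O((k+\lambda^3)/\eta)$ in expectation, and some outcome has the claimed load. ∎

### 4.2 Large Reserves

When the reserve is a multiple of the whole supply, centers are unnecessary.

**Lemma 4.** *For each integer $k\ge2$, there are subtrees $\{s\}=B_0\subseteq B_1\subseteq\cdots$ such that, for every $j\ge1$:*

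- *$B_j$ contains all households with $u_v>k^{-j}$, and is spanning if $k^j\ge n$;*
- *$h(B_j)\le j$ and $d(B_j\setminus B_{j-1})\le\lambda k^j$;*
- *$\mathrm{load}(B_j)\le jk\lambda$.*

*Proof.* Take the cover of Lemma 2 with $t=k^j$. If $k^j\ge n$, take all the $D$-paths instead. Attach the covered households to $B_{j-1}$ by a shortest-path forest within the cover and $s$. Each household reaches $B_{j-1}$ inside its own configuration, so the height grows by at most 1. A household of $B_i\setminus B_{i-1}$ has $\hat u_v\le k^{-(i-1)}$, so each layer contributes at most $k\lambda$ to the load. ∎

**Theorem 4.** *Let $\Delta\in(0,1]$ and $L=\lceil\log n\rceil$.*

*(a) For $\varepsilon\ge0$ and $b=\lfloor1+\varepsilon\rfloor$, we have $\mathrm{PoR}(n,\Delta,\varepsilon)=O(b\,n^{1/b}\log n)$.*

*(b) For $\varepsilon\ge2L$, we have $\mathrm{PoR}(n,\Delta,\varepsilon)\le\max\{1,4L\lambda/\varepsilon\}$.*

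*Proof.* (a) Take $k=\lceil n^{1/b}\rceil$. Extend $B_{b-1}$ to a spanning tree using the parents $\pi(v)$. Its height is at most $b$. For half of the time, run Lemma 1 on $B_{b-1}$ with $c=1$. In the other half, connect the path of each remaining household for time $1/(2n)$. These households have $u_v\le k^{-(b-1)}\le k/n$. Everyone receives at least $u_v/(2bk\lambda)$.

(b) Take $k=2$, and apply Lemma 1 to $B_L$ with $c=\varepsilon/2$. ∎

Together with Theorem 2, part (b) shows that for $\Delta\ge n^{-1/2}$, the reserve needed to guarantee that nobody loses is $\Theta(\log^2n)$.

### 4.3 Small Demands

If every household is small relative to the reserve, the height of $B_L$ can be brought close to 1 at little cost in load.

**Theorem 5.** *If $n\ge16$, $0<\varepsilon\le1$ and $\Delta\le\varepsilon/(4\lceil\log n\rceil)$, then $\mathrm{PoR}(n,\Delta,\varepsilon)=O(\varepsilon^{-2}\log^2n\log\log n)$.*

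*Proof.* Let $L=\lceil\log n\rceil$, $\kappa=\lceil\log L\rceil$ and $\eta=\varepsilon/(32\kappa)$. Start with the spanning tree $B=B_L$ for $k=2$. Give the households of $B_j\setminus B_{j-1}$ the priority $p_v=2^{-(j-1)}$, and put $p_s=2$. Then $p\ge u$, priorities do not decrease towards $s$, and $\sum_v d_vp_v\le2L\lambda$.

*Straightening.* Let $J(v)$ be the first vertex on the $D$-path of $v$ with priority greater than $p_v$. Let $Q(v)$ be the part of that path before $J(v)$, and put
$$\ell(v)=d(Q(v))=\rho(v)-\rho(J(v)).$$
To *select* $v$ means to give every $x\in Q(v)$ the parent $\pi(x)$, permanently. Such households $x$ become *straight*. All others are *bent* and keep their parents from $B$.

Let $p'_x$ be the maximum of $p_x$ and the priorities of all selected $v$ with $x\in Q(v)$. Then $p'$ does not decrease along parent pointers. From a straight $x$, the pointers follow $Q(v)$ to $J(v)$ for a selected $v$ with $p_v=p'_x$, and $p'$ is strictly larger at $J(v)$. This has three consequences:

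- the pointers always form a spanning tree;
- on a path to $s$, the bent households form at most $L$ maximal runs;
- the load is at most $\sum_v d_vp_v+\sum_{v\text{ selected}}p_v\ell(v)$.

*Cutting a group.* We use the shifting technique [2]. Given a set $\Gamma$ of households and a spacing $\tau$, give each currently bent $v\in\Gamma$ weight $d_v$, and all other vertices weight 0. Let $f(v)$ be the weight of the current path from $s$ to $v$. For an offset $o\in[0,\tau)$, simultaneously select all bent $v\in\Gamma$ for which $(f(v)-d_v,f(v)]$ meets $o+\tau\mathbb Z$.

Every upward path that had weight at least $\tau$ contains a selected vertex. A uniform offset selects $v$ with probability at most $d_v/\tau$. So we can choose an offset that raises the load bound by at most $\sum_{v\in\Gamma}p_vd_v\ell(v)/\tau$.

*The groups.* First cut $\Gamma_0=\{v:\ell(v)<4/L\}$ with spacing $\eta/L$. For every other $v$, let its *scale* $\sigma$ be the power of two with $2\sigma\le\ell(v)<4\sigma$. Let its *gate* $g$ be the multiple of $\sigma$ with $\rho(v)-2\sigma<g\le\rho(v)-\sigma$. Then $\rho(J(v))<g$. Since $1/L<\sigma\le\frac12$, there are at most $\kappa$ scales.

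Let $\Gamma_{\sigma,g}$ contain the households with scale $\sigma$ and gate $g$. Cut these groups in order of nonincreasing $g$, each with spacing $\eta\sigma$. In every cut $\ell(v)/\tau\le4/\eta$, so the final load is at most $(1+4/\eta)\,2L\lambda$.

*Height.* Fix a path $W$ from a household to $s$ in the final tree. Let $h$ be its demand, and $w$ the demand of its bent households. Each bent run is a path of $B$ with no selected vertex. So $\Gamma_0$ contributes at most $L\cdot\eta/L=\eta$ to $w$.

For $\Gamma=\Gamma_{\sigma,g}$, call a maximal subpath of $W$ on which $\rho>g$ a *visit* if it contains a bent member of $\Gamma$. Let $W'$ be the part of a visit from its first bent member of $\Gamma$ to its last.

No vertex of $W'$ lies in $Q(v)$ for a $v$ selected during or after the cut of $\Gamma$. Otherwise $W$ would continue through straight vertices to $J(v)$, and the order of the cuts gives $\rho(J(v))<g$. This is impossible, because $W'$ ends in a bent vertex and has $\rho>g$ throughout. Hence $W'$ was already an upward path when $\Gamma$ was cut, and none of its vertices was selected. Its bent members of $\Gamma$ have total demand less than $\eta\sigma$.

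During each visit and the step that leaves it, $\rho$ descends across the whole interval $[g,g+\sigma]$. For a fixed $\sigma$, these intervals have disjoint interiors. A step from $x$ lowers $\rho$ by at most $d_x$, so the total descent along $W$ is at most $h$. There are thus at most $h/\sigma$ visits of scale $\sigma$, and
$$w\le\eta+\kappa\eta h.$$

The excess of the first vertex of $W$ is the sum of $d_x+\rho(y)-\rho(x)$ over the steps $x\to y$ of $W$. A term is 0 if $x$ is straight, and at most $d_x+d_y$ if $x$ is bent. There are at most $L$ bent runs, so
$$h\le1+2w+L\Delta\le1+\frac{5\varepsilon}{16}+\frac{\varepsilon h}{16}.$$
This gives $h\le1+\varepsilon/2$. The load is $O(L\lambda\kappa/\varepsilon)$, and Lemma 1 with $c=\varepsilon/2$ completes the proof. ∎

## 5 Conclusion and Future Work

With a constant reserve, fixing a spanning tree costs only a constant factor of the egalitarian welfare, but it can cost a polynomial factor elsewhere in the leximin vector. For fixed parameters with a non-integer ratio, the exponent is determined by how many times the largest demand fits into the reserve. Several questions remain.

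**Integer ratios.** If $\varepsilon=q\Delta$ for a positive integer $q$, our bounds on the exponent are $1/(q+1)$ and $1/q$. Theorem 4(a) shows that the first is correct for $\Delta=1$. We do not know the answer for $\Delta<1$.

**Small demands.** Is the factor $\log\log n$ in Theorem 5 necessary? Does the price fall further when all demands are equal?

**Computation.** Our constructions start from a given schedule and aim at the worst-case price. How well can the price of a particular instance be approximated?

**Physical constraints.** The model has no line capacities or resistive losses. It would be useful to know whether one tree can be nearly optimal for both fairness and losses, the classical objective of network reconfiguration [15].
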